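# Non-Bayesian Quickest Detection with Renewal Sample Rights: The Limits of the Logarithmic Delay Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng and Lai showed that a sensor powered by Bernoulli energy arrivals detects a change between two known distributions with optimal delay $(m/I)\log\gamma$, to first order. Here $m$ is the mean time between arrivals, $I\in(0,\infty)$ is the Kullback–Leibler divergence, and $\gamma$ is the average run length to false alarm. We determine how far this law extends when single units of energy arrive according to any renewal process whose interarrival time $\tau$ has finite mean. Lorden's worst case is taken over both data and energy histories.

For a fixed battery, the law holds under Lorden's criterion if and only if the ratio of the mean residual life of $\tau$ to its cumulative hazard has upper limit at most $m/I$. It holds under Pollak's criterion if and only if $\mathbb E[\min(\tau,x)^2]=o(\log x)$. Beyond these boundaries the optimal delay can be a power of $\gamma$. If the tail of $\tau$ is regularly varying with index $-\alpha<-1$ and the battery capacity $C$ tends to infinity at any rate, the optimal Lorden delay is asymptotic to
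$$\max\Big\{\frac{\log\gamma}{I},\ \frac{\log\gamma}{\alpha I}+\frac{A_\gamma}{\mathcal L\,C}\Big\},$$
where $A_\gamma$ is the $(1-m/\gamma)$-quantile of $\tau$ and $\mathcal L$ is Lorden's $L$-number of the two distributions.

## I. Introduction

A sensor that lives on harvested energy can monitor a structure indefinitely, but it goes blind when its source fails for long enough. A vibration harvester on a bridge, for example, collects nothing while there is no traffic. If the task is to report damage quickly, the lengths of these droughts may matter more than the average harvest.

In non-Bayesian quickest detection, the distribution of the observations changes at an unknown time. The detection delay is minimized subject to a lower bound $\gamma$ on the average run length (ARL) to false alarm. Lorden [2] measures delay at the worst change point and the worst history, while Pollak [3] averages over the history. Geng and Lai [1] posed both problems for an energy harvesting sensor. When a unit of energy arrives independently in each slot with probability $1/m$, they showed that both optimal delays are asymptotic to
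$$\frac mI\log\gamma. \tag{1}$$
This is attained by spending energy on arrival and running the cumulative sum (CUSUM) test. They also extended the result to general independent and identically distributed (i.i.d.) harvests. In these models drought lengths have geometric tails.

This paper asks how far that assumption can be weakened. We let the times between arrivals be i.i.d. with an arbitrary distribution of mean $m$.

We first fix the battery capacity. For each criterion we prove a lower bound over all power allocations and stopping rules, together with an upper bound attained by one modified CUSUM test. These give necessary and sufficient conditions for (1). For Lorden's criterion, finiteness of all moments is not enough: the boundary lies at tails of the form $e^{-c\sqrt x}$, and it depends on $c$ and $I$. For Pollak's criterion, the boundary lies slightly beyond finite variance.

We then let the battery grow with $\gamma$, and find the first-order optimal Lorden delay for regularly varying tails. The sensor should now ration its energy among short, widely spaced tests. The result identifies the capacity at which it matches a sensor with unlimited power.

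Existing work on this problem, as far as we know, does not treat heavy-tailed droughts. Geng, Bayraktar and Lai [6] study the Bayesian version, with a fixed stock of sampling rights or i.i.d. replenishment. Dey [7] refines the analysis of CUSUM for i.i.d. real-valued harvests. A second line of work limits the average sampling rate. Alternating between sleep and sequential tests, as we do in Section V, comes from Assaf and Ritov [8] and Banerjee and Veeravalli [9]. In a risk monitoring model with a vanishing label budget, Cao [10] proves a lower bound in which waiting time and evidence time add, and leaves its attainability open.

Our proofs also borrow from the classical theory. We use the change of measure of T. L. Lai [5], the weighting of change points of Moustakides [4], and summation over change points as in [11]. The constant $\mathcal L$ is due to Lorden [12], and head starts for CUSUM appear in [13].

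Section II sets up the model. Sections III and IV treat Lorden's and Pollak's formulations with a fixed battery, and Section V treats a growing battery. Section VI gives examples and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The variables $X_1,X_2,\dots$ are independent, with known density $f_0$ before slot $t$ and known density $f_1$ from slot $t$ on. We write $P_t$ and $\mathbb E_t$ for this model, with $t=\infty$ meaning no change. Let $l=\log(f_1/f_0)$. We assume $0<I=\int l f_1<\infty$, so $f_1$ is absolutely continuous with respect to $f_0$.

One unit of energy arrives in each of the slots $a_1<a_2<\cdots$, and $a_0=0$. The differences $\tau_j=a_j-a_{j-1}$ are i.i.d. copies of a positive integer variable $\tau$ with mean $m<\infty$, independent of the data. Slots $a_{j-1}+1,\dots,a_j$ form *gap $j$*, and a slot $t$ in this gap has *age* $t-1-a_{j-1}$. Let $\nu_k$ indicate an arrival in slot $k$, and let $\nu(s,t]$ count the arrivals in $(s,t]$. The tail, cumulative hazard and mean residual life of $\tau$ are
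$$\bar F(x)=P(\tau>x),\qquad H(x)=-\log\bar F(x),\qquad r(u)=\mathbb E[\tau-u\mid\tau>u].$$

In slot $k$ the sensor sees $\nu_k$, chooses $\mu_k\in\{0,1\}$, and observes $X_k$ if $\mu_k=1$. As in [1], its stored energy
$$E_k=\min\{C,\ E_{k-1}+\nu_k-\mu_k\}$$
must stay nonnegative. The initial level $E_0\in\{0,\dots,C\}$ is arbitrary, and decisions may use independent coin tosses.

Let $\mathcal F_k$ contain the arrivals, samples and coin tosses up to slot $k$. For an $\mathcal F_k$-stopping time $T\ge1$, define
$$d_L=\sup_t\operatorname{ess\,sup}\mathbb E_t[(T-t+1)^+\mid\mathcal F_{t-1}],\qquad d_P=\sup_t\mathbb E_t[T-t+1\mid T\ge t].$$
Thus $d_L$ conditions on everything the sensor knows. In [1] the conditioning is on the record of samples and skipped slots. The two agree for the *immediate allocation* $\mu=\nu$ with a nonrandomized stopping rule.

Let $D_L(\gamma,C)$ and $D_P(\gamma,C)$ be the infima of $d_L$ and $d_P$ over all $(\mu,T)$ with $\mathbb E_\infty T\ge\gamma$. Clearly $D_P\le D_L$.

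The following notation and facts are used throughout.

**1) The likelihood ratio walk.** Let $S_k$ be the sum of $l$ over $k$ i.i.d. samples, drawn from $f_1$ under $P_1$ and from $f_0$ under $P_\infty$. Then $P_\infty(\sup_kS_k\ge b)\le e^{-b}$. By the elementary renewal theorem, for each $\varepsilon>0$ and all $b\ge0$,
$$\theta(b):=\mathbb E_1\inf\{k\ge1:S_k\ge b\}\le(1+\varepsilon)b/I+K_\varepsilon. \tag{2}$$
Put
$$\kappa=\inf\{k\ge1:S_k\le0\},\qquad\bar\kappa=\mathbb E_\infty\kappa,\qquad q=P_1(\kappa=\infty),\qquad\mathcal L=q/\bar\kappa.$$
Under $P_\infty$, $\kappa$ has an exponential tail, since $P_\infty(S_k>0)\le(\int\sqrt{f_0f_1})^k$. The standard ladder identities [14, Ch. VIII] give $q>0$, $P_\infty(S_k\le0\text{ for all }k)=1/\bar\kappa$, and
$$\mathcal L=\exp\Big\{-\sum_{k\ge1}\frac{P_\infty(S_k>0)+P_1(S_k\le0)}{k}\Big\}.$$

**2) Change of measure.** Since $\mu_k$ is chosen before $X_k$ is seen, successive samples from slot $t$ on may be read from an i.i.d. list independent of the past, the arrivals and the coins. Suppose an event $\mathcal G$ depends on this list only through its first $k$ entries. Splitting according to whether their log likelihood ratio exceeds $B$ gives
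$$P_t(\mathcal G\mid\mathcal F_{t-1})\le\pi_k(B)+e^BP_\infty(\mathcal G\mid\mathcal F_{t-1}),\qquad\pi_k(B):=P_1(S_k>B). \tag{3}$$

**3) Alarms within a gap.** Let $J$ be the index of the gap containing $T$, with $J=\infty$ if $T=\infty$. The event $\{J\ge j\}$ is independent of $\tau_j$, and $T\le a_J$. Hence
$$\mathbb E_\infty J\ge\mathbb E_\infty T/m. \tag{4}$$
On $\{J\ge j\}$, the *dry continuation* runs the procedure onward from $a_{j-1}$ with the same data and coins but no further arrivals. Let $\sigma_j\le\infty$ be the number of slots it takes to stop. It uses at most $C$ samples, is independent of $\tau_j$, and agrees with the real run before slot $a_j$. Therefore
$$T-a_{j-1}\ge\min(\sigma_j,\tau_j)+(T-a_j)^+\quad\text{on }\{J\ge j\}, \tag{5}$$
$$P_\infty(J=j)\ge\mathbb E_\infty[\bar F(\sigma_j);\,J\ge j]. \tag{6}$$

## III. Asymptotic Solution for Lorden's Formulation with a Fixed Battery

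For $h>0$, let $x_h$ be the least integer with $H(x_h)>h$. For integers $0\le u<x_h$, define
$$r_h(u)=\mathbb E[\min(\tau,x_h)-u\mid\tau>u]=\sum_{x=u}^{x_h-1}\frac{\bar F(x)}{\bar F(u)},$$
and put
$$\Psi(h)=\max_{0\le u<x_h}\Big\{r_h(u)+\frac mI\big(h-H(u)\big)\Big\}.$$
The first term is the wait that follows a change at age $u$. The second is the time needed to collect evidence. It is shorter at rare ages, where the sensor can afford to be less careful. Taking $u=0$ shows that $\Psi(h)\ge mh/I$.

This suggests the following procedure $T_h$, which uses the immediate allocation. Set $W_0=0$ and
$$W_j=\max\{W_{j-1},\,H(\tau_j-1)\}+l(X_{a_j}).$$
Stop when $W_j\ge b:=h+\log(h+1)$, or when $x_h$ consecutive slots pass with no arrival. This is CUSUM with a timeout and with a head start after each gap.

**Proposition III.1.** *The procedure $T_h$ has $\mathbb E_\infty J\ge e^h/2$. If $T_h\ge t$ and slot $t$ has age $u$, then $u<x_h$ and*
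$$\mathbb E_t[T_h-t+1\mid\mathcal F_{t-1}]\le r_h(u)+m\,\theta(b-H(u)). \tag{7}$$

*Proof.* Call gap $j$ *bad* if $\tau_j>x_h$, or if $H(\tau_j-1)+\sum_{i=j}^kl(X_{a_i})\ge b$ for some $k\ge j$. We have
$$\mathbb E[e^{H(\tau-1)};\tau\le x_h]=\sum_{x=1}^{x_h}\big(1-e^{-(H(x)-H(x-1))}\big)\le H(x_h-1)+1\le h+1.$$
So under $P_\infty$ a gap is bad with probability at most $e^{-h}+(h+1)e^{-b}=2e^{-h}$, independently of the history before it. An alarm requires a bad gap $j\le J$. If $\mathbb E_\infty J<\infty$, a union bound gives $1\le2e^{-h}\,\mathbb E_\infty J$.

After a change at age $u$, the current gap ends or times out in mean time $r_h(u)$. If it ends, the statistic thereafter dominates $H(u)$ plus a fresh post-change walk. Each further sample takes mean time $m$, independently of that walk. This gives (7). ∎

**Theorem III.2.** *Fix $C<\infty$. For every $\varepsilon>0$ there is a constant $K$ such that, for all large $\gamma$,*
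$$(1-\varepsilon)\,\Psi(\log\gamma-K)\le D_L(\gamma,C)\le(1+\varepsilon)\,\Psi(\log\gamma+1).$$

*Proof.* Take $h=\log\gamma+1$. Then $\mathbb E_\infty T_h\ge\mathbb E_\infty J\ge\gamma+1$ for large $\gamma$. The upper bound follows from (2), (7) and $\Psi(h)\ge mh/I$. The lower bound is proved in Appendix A. ∎

Let $\rho=\limsup_{u\to\infty}r(u)/H(u)$, with $\rho=0$ if $\tau$ is bounded.

**Corollary III.3.** *For fixed $C<\infty$,*
$$\limsup_{\gamma\to\infty}\frac{D_L(\gamma,C)}{\log\gamma}=\max\Big\{\frac mI,\ \rho\Big\}.$$
*Moreover, $D_L(\gamma,C)\sim(m/I)\log\gamma$ if and only if $\rho\le m/I$.*

*Proof.* By Theorem III.2, the left side equals $\limsup\Psi(h)/h$, and the corresponding lower limit is at least $m/I$. If $\rho<\infty$, then $r_h(u)\le r(u)\le(\rho+\varepsilon)H(u)+O(1)$. Hence $\limsup\Psi(h)/h\le\max\{m/I,\rho\}$.

Conversely, let $\tau$ be unbounded and suppose $\Psi(h)\le\lambda h$ for all large $h$. Fix $K\ge1$ and a large $u_0$. Put $h_i=H(u_i)+K$ and $u_{i+1}=x_{h_i}$, so that $H(u_i)\ge H(u_0)+iK$. Since $e^{-v}(v+K)$ decreases on $v\ge0$,
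$$\bar F(u_0)r(u_0)=\sum_{i\ge0}\bar F(u_i)r_{h_i}(u_i)\le\lambda\bar F(u_0)\sum_{i\ge0}e^{-iK}\big(H(u_0)+(i+1)K\big).$$
Thus $\rho\le\lambda/(1-e^{-K})$. Letting $K\to\infty$ gives $\rho\le\lambda$. ∎

## IV. Asymptotic Solution for Pollak's Formulation with a Fixed Battery

Pollak's criterion averages over the age at the change point. The relevant quantity is then the truncated second moment
$$V(h)=\mathbb E[\min(\tau,x_h)^2]=\sum_{x=0}^{x_h-1}(2x+1)\bar F(x).$$
Since $\bar F(x_h-1)\ge e^{-h}$ and $x\bar F(x)\to0$, we have
$$x_he^{-h}\to0\qquad(h\to\infty). \tag{8}$$

**Theorem IV.1.** *Fix $C<\infty$. As $\gamma\to\infty$,*
$$\frac{V\big(\log\frac{\gamma}{4m}\big)}{16m(C+1)^2}-o(\log\gamma)\ \le\ D_P(\gamma,C)-\frac mI\log\gamma\ \le\ 2\bar\kappa\,V(\log\gamma+1)+o(\log\gamma).$$
*The upper bound is achieved by $T_h$ with $h=\log\gamma+1$.*

*Proof.* See Appendix B. ∎

**Corollary IV.2.** *For fixed $C<\infty$, $D_P(\gamma,C)\sim(m/I)\log\gamma$ if and only if $\mathbb E[\min(\tau,x)^2]=o(\log x)$.*

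*Proof.* By Theorem IV.1, the first statement is equivalent to $V(h)=o(h)$. The moment condition implies this, because $x_h\le e^h$ for large $h$ by (8). Conversely, with $h=3\log x$,
$$\mathbb E[\min(\tau,x)^2]\le V(h)+x^2\bar F(x_h)\le V(h)+1/x.\qquad∎$$

**Remark IV.3.** The results of Sections III and IV also hold under the algorithm level ARL constraint of [1], namely $\mathbb E_\infty N\ge\gamma$ for the number $N$ of samples taken. Every procedure has $N\le T$, and $T_h$ has $N\ge J-1$.

## V. Extension to a Growing Battery

The two boundaries above do not depend on $C$. To see what a large battery can do, we first bound how long $C$ samples can last without recharging. Let
$$\Gamma_C=\mathbb E_\infty\max_{0\le k\le C}e^{S_k}.$$

**Proposition V.1.** *Suppose no energy arrives. If a procedure takes at most $C$ samples, stops at time $\sigma$, and has Lorden delay at most $d$, then $\mathbb E_\infty\sigma\le d\,\Gamma_C$. Also, for every integer $k\ge0$ and every $B$,*
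$$\mathbb E_\infty\sigma\le\big(d-k(1-\pi_k(B))\big)^+\,\Gamma_C+C+k^2e^B. \tag{9}$$
*Finally, $\Gamma_C/C\to\mathcal L$ as $C\to\infty$.*

*Proof.* See Appendix C. The last assertion is the familiar evaluation of a discrete Pickands constant, and is included for completeness. ∎

For the rest of this section, $\bar F$ is regularly varying with index $-\alpha$, where $\alpha>1$. That is, $\bar F(yx)/\bar F(x)\to y^{-\alpha}$ as $x\to\infty$, for every $y>0$. Put
$$A=A_\gamma=\min\{x:\bar F(x)\le m/\gamma\}.$$
Then $\bar F(A)\sim m/\gamma$ and $\log A\sim\alpha^{-1}\log\gamma$. A gap longer than $A$ occurs about once in $\gamma$ slots.

**Theorem V.2.** *Let $\bar F$ be regularly varying with index $-\alpha<-1$, and let $C=C_\gamma\to\infty$ at any rate. Then*
$$D_L(\gamma,C)\sim D_*:=\max\Big\{\frac{\log\gamma}{I},\ \frac{\log\gamma}{\alpha I}+\frac{A_\gamma}{\mathcal L\,C}\Big\}.$$

In particular, the sensor attains the unconstrained delay $I^{-1}\log\gamma$ to first order exactly when
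$$C\ge(1-o(1))\,\frac{\alpha I}{(\alpha-1)\mathcal L}\cdot\frac{A_\gamma}{\log\gamma}.$$

The theorem follows from the next two lemmas, which share its assumptions. The first is the converse.

**Lemma V.3.** *$D_L(\gamma,C)\ge(1-o(1))D_*$.*

*Proof.* See Appendix D. ∎

To attain this bound, fix $\varepsilon\in(0,1/4)$. The sensor keeps a drought index
$$G_0=0,\qquad G_k=(G_{k-1}+1-2m\nu_k)^+,$$
and works in consecutive cycles. A cycle beginning in slot $v+1$ has mode $1$ if $G_v>\varepsilon^2A$, and mode $0$ otherwise. The parameters of the modes are
$$\Delta_1=\lceil(1+4\varepsilon)\bar\kappa A/C+\varepsilon\log\gamma\rceil,\qquad b_1=(1/\alpha+\varepsilon)\log\gamma,$$
$$\Delta_0=\lceil\varepsilon\Delta_1\rceil,\qquad b_0=\log\gamma.$$
A cycle of mode $i$ proceeds as follows.

1. The sensor sleeps for $\Delta_i$ slots.
2. It then runs a *probe*. It samples in every slot in which energy is available, and sums the values of $l$ starting from zero. If the sum reaches $b_i$, it raises the alarm. If a sample brings the sum to zero or below, the cycle ends.
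3. A slot of a probe is *starved* if no energy is available in it. The sensor also raises the alarm after $\Delta_s$ consecutive starved slots, where $\Delta_s=\Delta_0$ if $C\le\log^2\gamma$ and $\Delta_s=1$ otherwise.

Mode 1 is rare enough to permit a lower threshold. The time saved on testing is spent asleep.

**Lemma V.4.** *For all large $\gamma$, this procedure has $\mathbb E_\infty T\ge\gamma$ and $d_L\le(1+K\varepsilon)D_*$, where $K$ does not depend on $\varepsilon$.*

*Proof.* See Appendix E. ∎

## VI. Examples

In the first example, $\bar F(x)=e^{-cx^\beta}$ at the integers, with $0<\beta<1$. Then $r(u)\sim H(u)^{1/\beta-1}/(\beta c^{1/\beta})$. Also $r_h(u)\sim r(u)$ when $H(u)=h-\log h+O(1)$. For fixed $C$, Theorem III.2 therefore gives
$$D_L\sim\max\Big\{\frac mI\log\gamma,\ \frac{(\log\gamma)^{1/\beta-1}}{\beta c^{1/\beta}}\Big\}.$$
So (1) holds for $\beta>1/2$ and fails for $\beta<1/2$. At $\beta=1/2$ it holds exactly when $I\le mc^2/2$. Pollak's delay obeys (1) for every $\beta$.

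Immediate allocation with ordinary CUSUM cannot stop before its first sample, so here it has $d_L\ge\sup_ur(u)=\infty$. The procedure of [1] must therefore be modified even in the range where its delay formula survives.

In the second example, $\bar F(x)\sim cx^{-\alpha}$ with $\alpha>1$. Here $\Psi(h)\asymp x_h\asymp e^{h/\alpha}$, where the lower bound comes from $u=\lfloor x_h/2\rfloor$. For fixed $C$ we obtain:

| Tail index | $D_L$ | $D_P$ |
|---|---|---|
| $\alpha>2$ | $\Theta(\gamma^{1/\alpha})$ | $\sim(m/I)\log\gamma$ |
| $\alpha=2$ | $\Theta(\gamma^{1/2})$ | $(m/I)\log\gamma+\Theta(\log\gamma)$ |
| $1<\alpha<2$ | $\Theta(\gamma^{1/\alpha})$ | $\Theta(\gamma^{2/\alpha-1})$ |

If instead $1\ll C\ll\gamma^{1/\alpha}/\log\gamma$, Theorem V.2 gives
$$D_L\sim\frac{(c\gamma/m)^{1/\alpha}}{\mathcal L\,C}.$$
The densities now enter through $\mathcal L$ in place of $I$. The immediate allocation needs no battery, so with any stopping rule its delay is at least $D_L(\gamma,0)$. In this range it loses a factor of order at least $C$.

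## VII. Conclusion

For renewal arrivals of single energy units and a fixed battery, we have found the exact range of validity of the delay law (1) under both Lorden's and Pollak's criteria. For regularly varying gaps and a growing battery, we have found the optimal Lorden delay to first order. We have not determined the leading constants of the power laws for a fixed battery, or Pollak's delay for a growing one.

## Appendix A: Proof of the Lower Bound in Theorem III.2

Fix a small $\varepsilon>0$. Choose $K>0$ with $\pi_C(K/2)+2me^{-K/2}\le\varepsilon$. Let $h=\log\gamma-K$, let $u$ attain $\Psi(h)$, and put
$$y=h-H(u),\qquad k=\lfloor(1-\varepsilon)y/I\rfloor.$$
Consider any procedure with $\mathbb E_\infty T\ge\gamma$. By (4),
$$\sum_j\Big[P_\infty(J=j)+\frac{P_\infty(j\le J\le j+k)}{k+1}\Big]\le2\le\frac{2m}{\gamma}\sum_jP_\infty(J\ge j).$$
Hence there is a $j$ for which $Q_\infty=P_\infty(\cdot\mid J\ge j)$ satisfies
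$$Q_\infty(J=j)\le2m/\gamma,\qquad Q_\infty(J\le j+k)\le2m(k+1)/\gamma. \tag{10}$$

Let $Q$ be the law, given $J\ge j$, when the change occurs in slot $a_{j-1}+u+1$. For each $s$, the event $\{a_{j-1}=s,\ J\ge j,\ \tau_j>u\}$ belongs to $\mathcal F_{s+u}$. Apply the definition of $d_L$ on these events, sum over $s$, and use (5). This gives
$$d_L\ge\mathbb E_Q[(\min(\sigma_j,\tau_j)-u)^+\mid\tau_j>u]+\mathbb E_Q[(T-a_j)^+\mid\tau_j>u]. \tag{11}$$

*The first term.* By (6), (10) and $\bar F(x_h-1)\ge e^{-h}$, we have $Q_\infty(\sigma_j<x_h)\le2me^{-K}$. The dry continuation uses at most $C$ samples, so (3) with $B=K/2$ gives $Q(\sigma_j<x_h)\le\varepsilon$. As $\sigma_j$ and $\tau_j$ are independent, the first term equals
$$\sum_{x\ge u}\frac{\bar F(x)}{\bar F(u)}\,Q(\sigma_j>x)\ge(1-\varepsilon)r_h(u).$$

*The second term.* If $y<\varepsilon\log\gamma$, then $my/I\le2\varepsilon\Psi(h)$ for large $\gamma$, and we discard this term. Otherwise, (10) gives
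$$Q_\infty(J\le j+k\mid\tau_j>u)\le2m(k+1)e^{-y}.$$
This event involves at most $C+k+1$ post-change samples. By (3) with $B=(1-\varepsilon/2)y$ and the law of large numbers, its conditional probability under $Q$ is $o(1)$, uniformly over procedures.

On $\{J>j+k\}$ we have $T-a_j\ge\tau_{j+1}+\dots+\tau_{j+k}$. This sum is $(1+o(1))mk$ in probability, so the second term is at least $(1-o(1))mk$.

In both cases (11) gives $d_L\ge(1-3\varepsilon)\Psi(h)$ for large $\gamma$. ∎

## Appendix B: Proof of Theorem IV.1

*Upper bound.* Use $T=T_h$ with $h=\log\gamma+1$. Let $\mathcal R_s$ be the event that $T>s$ and $s\in\{a_0,a_1,\dots\}$.

Given $\mathcal R_s$, no alarm occurs in the next $x_h$ gaps if none of them is bad and all partial sums of the subsequent values of $l$ are nonpositive. By (8), this has $P_\infty$-probability at least $1/\bar\kappa-2x_he^{-h}\ge1/(2\bar\kappa)$ for large $\gamma$. Thus, for $u<x_h$ and $s=t-1-u\ge0$,
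$$P_\infty(T\ge t,\ t\text{ has age }u)\le P_\infty(\mathcal R_s)\bar F(u)\le2\bar\kappa\,\bar F(u)\,P_\infty(T\ge t).$$
Averaging (7) over the age gives
$$d_P\le m\theta(b)+2\bar\kappa\sum_{u<x_h}\bar F(u)r_h(u)=m\theta(b)+2\bar\kappa\sum_{x<x_h}(x+1)\bar F(x).$$
The last sum is at most $V(h)$, and (2) bounds the first term.

*Lower bound.* Take any procedure with $\mathbb E_\infty T\ge\gamma$. Truncating $T$ at a large constant does not increase $d_P$. We may therefore assume that $T$ is bounded and $\mathbb E_\infty T\ge\gamma/2$. For every integer $M\ge1$,
$$d_P\,\mathbb E_\infty T\ge\sum_t\mathbb E_t(T-t+1)^+\ge M\sum_tP_t(T\ge t+M)+\sum_t\sum_{v\ge t+M}P_t(T\ge v). \tag{12}$$
Take $M=\lfloor(1-\varepsilon)(m/I)\log\gamma\rfloor$ and $k=\lfloor(1-\varepsilon/2)I^{-1}\log\gamma\rfloor$.

Given $\mathcal F_{t-1}$, the probability of more than $k-C$ arrivals in $[t,t+M)$ is at most $P(a_{k-C}\le M)=o(1)$. Outside this event, at most $k$ samples are taken in the window. So (3) gives, uniformly in $t$,
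$$P_t(t\le T<t+M)\le o(1)\,P_\infty(T\ge t)+\gamma^{1-\varepsilon/4}P_\infty(t\le T<t+M).$$
The last probabilities sum over $t$ to at most $M$. Hence the first term on the right of (12) is at least $(1-o(1))M\,\mathbb E_\infty T$.

The same argument with $M=k$ needs no condition on the arrivals. It yields the classical bound, uniformly in $C$:
$$D_L\ge D_P\ge(1-o(1))\,I^{-1}\log\gamma. \tag{13}$$

For the second term of (12), call a pair $(t,v)$ *blind* if $t+M\le v\le T$ and no sample is taken in $[t,v)$. This event has the same probability under $P_t$ and $P_\infty$. The second term is therefore at least the expected number of blind pairs under $P_\infty$.

Let $e^h=\gamma/(4m)$ and $\ell_j=\min(\tau_j,x_h)$. On $\{J\ge j,\ \sigma_j\ge x_h\}$, (5) gives $T\ge a_{j-1}+\ell_j$. At most $C$ samples are taken in the first $\ell_j-1$ slots of the gap. Among its first $\ell_j$ slots there is thus a block of at least $\ell_j/(C+1)$ consecutive slots with no sample, except possibly in the last one. If $\ell_j\ge2(C+1)M$, this block contains at least $\ell_j^2/(8(C+1)^2)$ blind pairs.

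By (6), $\sum_jP_\infty(J\ge j,\ \sigma_j<x_h)\le e^h$. With (4), this gives
$$\sum_jP_\infty(J\ge j,\ \sigma_j\ge x_h)\ge\mathbb E_\infty J-e^h\ge\frac{\mathbb E_\infty T}{2m}.$$
The $j$th event in this sum is independent of $\ell_j$. Since $m<\infty$, dominated convergence gives $\mathbb E[\min(\tau,y)^2]=o(y)$, and so
$$\mathbb E[\ell_j^2;\ \ell_j\ge2(C+1)M]\ge V(h)-o(\log\gamma).$$
The second term of (12) is therefore at least
$$\mathbb E_\infty T\cdot\frac{V(h)-o(\log\gamma)}{16m(C+1)^2}.$$
Divide (12) by $\mathbb E_\infty T$ and let $\varepsilon\to0$. ∎

## Appendix C: Proof of Proposition V.1

We weight the change points as in [4]. Let $L_t=e^{l(X_t)}$ if slot $t$ is sampled, and $L_t=1$ otherwise. Put $Y_1=w_1=1$ and
$$Y_{t+1}=\max\{1,Y_tL_t\},\qquad w_{t+1}=Y_{t+1}-Y_tL_t\in[0,1].$$
Then $Y_v=\sum_{t\le v}w_tL_t\cdots L_{v-1}$. The weight $w_t$ is $\mathcal F_{t-1}$-measurable, and it vanishes unless $t=1$ or slot $t-1$ is sampled.

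Run the same recursion on a list of $C$ samples from $f_0$. Each likelihood ratio has mean one, so the expected total weight equals the expected final value of $Y$. Reversing the list shows that this value is $\Gamma_C$. The procedure reads an initial segment of the list. Hence, with $\tilde w_t=w_t\mathbf 1\{\sigma\ge t\}$,
$$w:=\sum_t\mathbb E_\infty\tilde w_t\le\Gamma_C.$$

The delay bound and a change of measure give
$$d\,w\ge\sum_t\mathbb E_t[\tilde w_t(\sigma-t+1)]=\mathbb E_\infty\sum_{v\le\sigma}Y_v\ge\mathbb E_\infty\sigma.$$
This proves the first assertion.

For (9), write $\sigma-t+1=U_t+N_t$, where $U_t$ and $N_t$ count the unsampled and sampled slots of $[t,\sigma]$. Since $\mu_v$ is chosen before $X_v$ is seen, the same change of measure gives
$$\sum_t\mathbb E_t[\tilde w_tU_t]=\mathbb E_\infty\sum_{v\le\sigma}Y_v(1-\mu_v)\ge\mathbb E_\infty\sigma-C.$$
Distinct slots with $\tilde w_t>0$ have distinct values of $N_t$, so $\sum_t\tilde w_t\mathbf 1\{N_t<k\}\le k$. Applying (3) to $\{N_t<k\}$ yields
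$$\sum_t\mathbb E_t[\tilde w_tN_t]\ge k\sum_t\mathbb E_t[\tilde w_t;\,N_t\ge k]\ge k\big((1-\pi_k(B))w-ke^B\big).$$
The left sides of the last two displays add up to at most $d\,w$. Rearranging and using $w\le\Gamma_C$ proves (9).

Finally, the recursion on the list regenerates at i.i.d. intervals distributed as $\kappa$. Each interval earns weight $1-e^{S_\kappa}$ at its end, and this has mean $1-P_1(\kappa<\infty)=q$. The renewal reward theorem gives $\Gamma_C/C\to q/\bar\kappa$. ∎

## Appendix D: Proof of Lemma V.3

Consider procedures with $\mathbb E_\infty T\ge\gamma$ and Lorden delay $d$. Passing to a subsequence, assume that $A/(C\log\gamma)\to\lambda\in[0,\infty]$. Inequality (13) supplies the first term of $D_*$ and settles the case $\lambda=0$.

Let $\lambda>0$, so that $C=o(A)$ and $D_*=O(A/C)$. We may assume $d=O(A/C)$, since otherwise there is nothing to prove. Then $d=o(A)$, and $d\to\infty$ by (13).

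*Step 1: some dry continuation lasts about $A$ slots.* By (4), there is a $j$ with $P_\infty(J=j\mid J\ge j)\le m/\gamma$. Condition on $\{J\ge j\}$ throughout, and write $\sigma=\sigma_j$. By (6),
$$\mathbb E_\infty\bar F(\sigma)\le(1+o(1))\bar F(A).$$
We claim that, uniformly in $y>0$,
$$\bar F(yA)/\bar F(A)\ge1+\alpha(1-y)-o(1).$$
On compact subsets of $(0,\infty)$ this follows from uniform convergence to $y^{-\alpha}$ [15] and convexity. For $y\ge1+1/\alpha$ it is trivial. For $y\le(1+\alpha)^{-1/\alpha}$ it follows from the monotonicity of $\bar F$. Taking $y=\sigma/A$ and averaging gives
$$\mathbb E_\infty\sigma\ge(1-o(1))A. \tag{14}$$

*Step 2: the dry continuation inherits the delay bound.* Fix $\varepsilon\in(0,1/4)$ and let $M=\lceil d/\varepsilon\rceil$. By regular variation there is an integer $K=K(\varepsilon)$ such that, for large $\gamma$,
$$\bar F(u+M)\ge(1-\varepsilon)\bar F(u)\qquad\text{for all }u\ge u_0:=KM.$$
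Note that $u_0=o(A)$.

Let the change occur at age $u\ge u_0$ of the dry continuation. Condition on its history up to that point, with $\sigma>u$. This is also the real history on the independent event $\{\tau_j>u\}$, which has positive probability. So (5) gives, for almost every such history,
$$d\ge\sum_{x\ge u}\frac{\bar F(x)}{\bar F(u)}P(\sigma>x\mid\text{history})\ge(1-\varepsilon)\,\mathbb E[\min(\sigma-u,M)\mid\text{history}].$$
In particular, $P(\sigma>u+M\mid\text{history})\le\varepsilon/(1-\varepsilon)$.

The same two bounds apply, on survival, at ages $u+M,u+2M,\dots$. Indeed, once the change has occurred, the conditional law of the future does not depend on when it occurred, and post-change histories are absolutely continuous with respect to pre-change ones. Summing the geometric series gives
$$\mathbb E[\sigma-u\mid\text{history}]\le d/(1-2\varepsilon).$$

*Step 3: conclusion.* By Step 2, Proposition V.1 applies conditionally to the dry continuation from age $u_0$ on. Take $k=\lfloor(1-\varepsilon)I^{-1}\log C\rfloor$ and $B=(1-\varepsilon/2)\log C$. Then $\pi_k(B)\to0$ and $k^2e^B=o(C)$. Thus (9) gives
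$$\mathbb E_\infty\sigma\le\Big(\frac d{1-2\varepsilon}-(1-o(1))k\Big)^+\Gamma_C+o(A).$$
Together with (14) and $\Gamma_C\sim\mathcal LC$, this yields
$$\frac d{1-2\varepsilon}\ge(1-o(1))\Big(\frac A{\mathcal LC}+\frac{(1-\varepsilon)\log C}I\Big).$$
If $\lambda<\infty$, then $\log C\sim\alpha^{-1}\log\gamma$. If $\lambda=\infty$, then $\log\gamma=o(A/C)$. In either case, letting $\varepsilon\to0$ gives the second term of $D_*$. ∎

## Appendix E: Proof of Lemma V.4

### 1) Detection delay

Condition on any history before the change. Consider a probe of mode $i$ whose current sum lies in $[0,b_i)$. Under $f_1$, and ignoring the starvation alarm, let $N'$ be its remaining number of samples and $q'$ its probability of reaching $b_i$. Then $q'\ge q$.

Let $c_i\le\theta(b_i)$ be the mean run length under $f_1$ of CUSUM with threshold $b_i$, started at zero. A head start can only shorten this run, so $\mathbb EN'+(1-q')c_i\le c_i$. Hence $\mathbb EN'\le q'\theta(b_i)$.

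Each cycle, including the one in progress at the change, thus has at most $q'(\Delta_i/q+\theta(b_i))$ sleeping and sampling slots in conditional expectation. At most one probe reaches its threshold, so the sum of $q'$ over the cycles entered has expectation at most one. The expected number of sleeping and sampling slots after the change is therefore at most
$$\max_{i=0,1}\{\Delta_i/q+\theta(b_i)\}\le(1+O(\varepsilon))D_*.$$
Here we used (2) and $\bar\kappa/q=1/\mathcal L$. The same argument bounds the expected number of probes by $1/q$, and the expected number of samples by $O(\log\gamma)$. The starvation alarm can only reduce these counts.

It remains to count starved slots. If $C>\log^2\gamma$, there is at most one. Otherwise, the first starved spell of each probe lasts at most $\Delta_0$ slots. The battery then stays empty for the rest of that probe, and each later spell lies in a fresh gap that begins just after a sample. The expected number of starved slots is thus at most $\Delta_0/q+O(\log\gamma)$. This is $O(\varepsilon D_*)$, because $\log\gamma=o(A/C)$ in this case.

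### 2) Average run length

Work under $P_\infty$ and let the procedure run on after alarms. A probe that reaches its threshold simply ends, and a starved probe keeps waiting. Give each probe its own i.i.d. list of samples. Probe $i$ then uses at most $\kappa_i$ samples, where the $\kappa_i$ are i.i.d. copies of $\kappa$, independent of the arrivals. Fix $x>0$.

*The drought index.* The values $g_j=G_{a_j}$ satisfy $g_j=(g_{j-1}+\tau_j-2m)^+$. Within gap $j$ we have $G_k\le g_{j-1}+\tau_j\le g_j+2m$. Let $\zeta=\inf\{j\ge1:g_j=0\}$, which has finite mean.

We use two known results for a reflected random walk whose increments have negative mean and a regularly varying right tail. The first is from [16] and the second from [17]. As $y\to\infty$,
$$P\Big(\max_{j\le\zeta}g_j>y\Big)\sim\mathbb E[\zeta]\,\bar F(y),\qquad\sup_jP(g_j>y)\sim\frac1m\int_y^\infty\bar F(v)\,dv. \tag{15}$$

Let $\Omega=\{G_k\le(1+\varepsilon)A\text{ for all }k\le x\gamma\}$. The number of i.i.d. excursions of $g$ begun by slot $x\gamma$ is $(1+o(1))x\gamma/(m\mathbb E\zeta)$ in probability. The first part of (15) gives
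$$\liminf_{\gamma\to\infty}P(\Omega)\ge\exp\{-x(1+\varepsilon)^{-\alpha}\}. \tag{16}$$
We show that the probability that $\Omega$ holds and an alarm occurs by slot $x\gamma$ is $o(1)$.

*Threshold alarms.* Put $y=\varepsilon^2A/2$. By (15) and Karamata's theorem [15], the expected number of slots $k\le x\gamma$ with $G_k>\varepsilon^2A$ is at most
$$\sum_{j\le x\gamma}\mathbb E\big[\tau_j(\mathbf 1\{g_{j-1}>y\}+\mathbf 1\{\tau_j>y\})\big]=O(\gamma A\bar F(A))=O(A).$$
This also bounds the expected number of cycles of mode 1. There are at most $x\gamma/\Delta_0+1$ cycles in all. A threshold alarm therefore has probability at most
$$(x\gamma/\Delta_0+1)e^{-b_0}+O(A)e^{-b_1}=o(1).$$

*Starvation alarms.* Suppose slot $t\le x\gamma$, lying in gap $j$, is starved. Let $s<t$ be the last slot in which energy was lost to a full battery, with $s=0$ if there is none. Energy is lost only during sleep, so all samples in $(s,t]$ belong to probes that start in $(s,t]$. Since $E_t=0$,
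$$\sum_{i:\ \text{probe }i\text{ starts in }(s,t]}\kappa_i\ \ge\ E_s+\nu(s,t]. \tag{17}$$

If $s=0$, then (17) implies $\kappa_1+\dots+\kappa_i\ge\nu(0,i\Delta_0]$ for some $i\ge1$. This has probability $o(1)$, by the strong law of large numbers and $\Delta_0\to\infty$.

If $s>0$, then $E_s=C$ and $s=a_{j-1-k}$, where $k=\nu(s,t]$. Let $s'$ be the last slot of $[s,t]$ with $G_{s'}\le\varepsilon^2A$, or $s'=s$ if there is none. By the rule for choosing modes, at most
$$(s'-s)/\Delta_0+(t-s')/\Delta_1+2$$
probes start in $(s,t]$. The recursion for $G$ gives $v'-v\le G_{v'}+2m\,\nu(v,v']$ for $v\le v'$. On $\Omega$, the number of these probes is therefore at most
$$n_k:=(1+2\varepsilon)A/\Delta_1+2mk/\Delta_0+2.$$

Now $(1+2\varepsilon)/(1+4\varepsilon)<1-\varepsilon$, and both $C$ and $\Delta_0$ tend to infinity. So for large $\gamma$,
$$\bar\kappa\,n_k\le(1-\varepsilon)(C+k)\qquad\text{for all }k\ge0.$$

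Condition on an arrival sequence in $\Omega$, and fix $j$ and $k$. The starting slot of a probe depends only on the arrivals and on earlier probes. Hence the $\kappa_i$ of the probes starting after $a_{j-1-k}$ are i.i.d. copies of $\kappa$. For any $t$ in gap $j$, (17) requires the first $\lfloor n_k\rfloor$ of them to sum to at least $C+k$. Since $\kappa$ has an exponential tail, Chernoff's bound shows that this has probability at most $e^{-c(C+k)}$, for some $c=c(\varepsilon)>0$. Summing over $k$, gap $j$ contains such a starved slot with conditional probability $O(e^{-cC})$.

A starvation alarm also requires $\tau_j>\Delta_s$. Summing over $j\le x\gamma$, the probability of a starvation alarm on $\Omega$ with $s>0$ is
$$O\big(\gamma\bar F(\Delta_s)e^{-cC}\big).$$
This is $o(1)$ if $C>\log^2\gamma$. Otherwise $\Delta_s\ge\varepsilon A/C\to\infty$, and Potter's bounds [15] give $\gamma\bar F(\Delta_s)=O(C^{\alpha+1})$. The probability is again $o(1)$, since $C\to\infty$.

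Combining these estimates with (16),
$$\liminf_{\gamma\to\infty}P_\infty(T>x\gamma)\ge\exp\{-x(1+\varepsilon)^{-\alpha}\}\qquad\text{for every }x>0.$$
Integrating over $x$ and applying Fatou's lemma gives $\liminf\mathbb E_\infty T/\gamma\ge(1+\varepsilon)^\alpha>1$. ∎
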